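# The Band Width of Polynomial-Size Neural Additive Experts on Independent Features: Arbitrary Encoders, Every Fixed Interaction Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-level explanations are useful only when they are precise. Neural Additive Experts (NAEs) capture interactions by gating several experts per feature, and they explain each feature by a band that contains its contribution in every context. We determine how wide these bands must be. The setting is $n$ independent features, dense softmax gates, and normalized targets with interactions of a fixed order $d$ in bounded orthonormal bases. With any polynomial budget of at least $n^{d+1}$ experts per feature, the least total band width equals the least tensor nuclear norm of an approximating set of interactions. This holds up to a factor $n^{o(1)}$ and an arbitrarily small fixed change in the error. The lower bound allows arbitrary encoders and unbounded gate weights. On uniform binary features, almost every order-$d$ target with random signs needs total width $n^{(d-1)/2-o(1)}$ from every polynomial-size NAE, although $2^n$ experts achieve constant width. The main tool is a switching lemma for routing on the Boolean cube.

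## 1 INTRODUCTION

Interpretable models give up some flexibility in exchange for explanations that a person can read. A Generalized Additive Model (GAM) is described by one curve per feature, but it cannot represent interactions (Agarwal et al., 2021). Pairwise terms restore part of the lost accuracy, at the cost of quadratically many plots (Lou et al., 2013).

Xiong, Sinha and Zhang (2026) proposed Neural Additive Experts as a way to keep one plot per feature. Each feature has several expert curves, and a softmax gate that sees all features mixes them. The plot shows the band between the lowest and highest expert. Their experiments show that narrowing the bands costs accuracy. This leaves a basic question: which interactions can a model of reasonable size capture while its bands stay narrow?

A lower bound has to overcome the freedom in the gate. The encoders are nonlinear, so routing regions need not be convex. The weights are unbounded, so routing need not be smooth. It need not even be stable under noise, since $n+1$ experts can compute parity (Hajnal et al., 2022). Finally, the prediction is a sum of $n$ gated terms, so it is not enough to show that one gate cannot represent the target.

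We answer the question for independent features, dense softmax routing, and interactions of fixed order $d$ in bounded orthonormal bases. In this setting our contributions are the following.

- **A lower bound for all encoders and weights.** With polynomially many experts, the interaction tensors of an NAE have nuclear norm at most $n^{o(1)}$ times its total band width (Theorem 2).
- **A matching construction.** With $n^{d+1}$ experts, every normalized target can be approximated with width at most $n^{o(1)}$ times its nuclear norm (Theorem 3). Together the two bounds determine the trade-off between accuracy and width for each target, up to such factors and a small change in the error (Theorem 4).
- **The price of a small model.** On uniform binary features, the worst-case width at polynomial size at least $n^{d+1}$ is $n^{(d-1)/2\pm o(1)}$. At exponential size it is constant (Corollary 1).
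- **A switching lemma for routing.** On the Boolean cube, a random restriction keeping an $n^{-o(1)}$ fraction of the coordinates reduces the choice among polynomially many affine scores to $n^{o(1)}$ linear queries, with inverse-polynomial error (Theorem 1).

## 2 NEURAL ADDITIVE EXPERTS

### 2.1 Experts and Gates

Let $x=(x_1,\dots,x_n)$ have independent coordinates, with $n\ge16$. A function is *additive* if it is a sum of real measurable functions of single features. An NAE with $K$ experts per feature is

$$
\hat y(x)=\omega_0+\sum_{i=1}^n o_i(x),\qquad o_i(x)=\sum_{k=1}^K r_{ik}(x)\,g_{ik}(x_i),\qquad r_{ik}=\frac{e^{\varphi_{ik}}}{\sum_l e^{\varphi_{il}}}.
$$

The logits $\varphi_{ik}$ are arbitrary additive functions, and the experts $g_{ik}$ are square integrable. This covers the densely routed architecture of Xiong et al. (2026) with any encoders and any latent dimension. An expert can be split into copies, so increasing $K$ only enlarges the class.

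### 2.2 Attribution Bands

The contribution $o_i$ always lies between $\min_k g_{ik}(x_i)$ and $\max_k g_{ik}(x_i)$. The *band width* of feature $i$ and the *total band width* are

$$
W_i(x_i)=\max_k g_{ik}(x_i)-\min_k g_{ik}(x_i),\qquad W=\sum_{i=1}^n\mathbb E\,W_i(x_i).
$$

Thus $W$ is the mean length of the interval in which a reader can locate the prediction by adding up the $n$ bands. A model with $W=0$ is a GAM. The expert-variation penalty used in training controls $W$, since its population value is at least $W^2/(2n^2K)$.

## 3 THEORETICAL ANALYSIS OF BAND WIDTH

For each feature, fix a vector of basis functions $\psi_i(x_i)$ with

$$
\mathbb E\psi_i=0,\qquad \mathbb E\psi_i\psi_i^\top=\mathrm{Id},\qquad |\psi_i|\le B.
$$

Their concatenation $\psi$ lies in a space $H$ of dimension at most $nB^2$. For uniform $\pm1$ features, take $\psi_i=x_i$. For a categorical or binned feature whose values all have probability at least $B^{-2}$, a complete basis of centered functions qualifies. The bases describe the target and place no restriction on the model.

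**Model classes.** A tensor $T\in H^{\otimes j}$ is *off-diagonal* if its entries vanish whenever two indices belong to the same feature. Write $T[\psi]=\langle T,\psi^{\otimes j}\rangle$. The class $\mathrm{GA}^d\mathrm M$ consists of the functions

$$
f=\omega+\sum_i f_i(x_i)+\sum_{j=2}^d T_j[\psi],
$$

where $f_i\in L^2$ and each $T_j$ is symmetric and off-diagonal. Different orders are orthogonal. For two such tensors of order $j$,

$$
\mathbb E\,T[\psi]\,T'[\psi]=j!\,\langle T,T'\rangle. \tag{1}
$$

For any $F\in L^2$, let $T_j(F)$ be the order-$j$ tensor of its orthogonal projection onto $\mathrm{GA}^d\mathrm M$.

**Norms.** The spectral norm $\|T\|_{\rm op}$ is the maximum of $T(v_1,\dots,v_j)$ over unit vectors. Its dual is the nuclear norm $\|T\|_*$, the least total coefficient mass in a decomposition into unit rank-one tensors (Friedland and Lim, 2018). Splitting $T$ into fibers and applying Cauchy–Schwarz gives

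$$
\|T\|_*\le(\dim H)^{(j-1)/2}\|T\|_F. \tag{2}
$$

Set $\|F\|_*=\sum_{j=2}^d\|T_j(F)\|_*$. Throughout, $d\ge2$ and $B$ are fixed, and

$$
\Gamma=\exp\!\Big(C\sqrt{\log(nK)\,\log\log(nK)}\Big).
$$

Here $C$ depends only on $d$ and $B$ and may change between statements. We have $\Gamma=n^{o(1)}$ whenever $\log K=o(\log^2n/\log\log n)$.

### 3.1 A switching lemma for routing

A *linear query of range $V$* returns the exact value of $a\cdot x$, where $a$ is an integer vector with $2\|a\|_1+1\le V$. A *query tree* makes such queries adaptively. A *$p$-random set* contains each element independently with probability $p$.

**Theorem 1 (Switching lemma).** Let $\varphi_1,\dots,\varphi_K$ be affine functions on $\{\pm1\}^n$ with arbitrary real weights, and let $Z(x)$ be the least index maximizing $\varphi_k(x)$. For $0<\varepsilon\le1/2$, put

$$
m=\lceil\log_2(8nK/\varepsilon)\rceil,\qquad \Lambda=\exp\big(C_0\sqrt{m\log m}\big),
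$$

where $C_0$ is an absolute constant. There is a rate $p_*\ge1/\Lambda$ with the following property. For each $S\subseteq[n]$ and $z\in\{\pm1\}^{S^c}$, there is a query tree $\mathcal T_{S,z}$ on $\{\pm1\}^S$, of depth at most $\Lambda$ and range at most $2^{C_0m^3}$, such that

$$
\Pr\big[\mathcal T_{S,x_{S^c}}(x_S)\ne Z(x)\big]\le\varepsilon
$$

when $x$ is uniform and $S$ is independently $p_*$-random.

*Proof sketch.* Keep weights on the experts. In each round, sample $M$ experts and find the best of them by linear queries. The experts that beat it carry an $O(1/M)$ fraction of the weight in expectation. Next reveal all but a $1/\mathrm{poly}(m)$ fraction of the hidden coordinates, and reweight each expert by its posterior probability of beating the sampled one.

The total weight falls by a factor of order $M$. The main step shows that the true winner usually loses much less weight, however many linear equations have already been imposed. Taking $\log M\asymp\sqrt{m\log m}$ balances the queries against the restrictions. The full proof is in Appendix A. ∎

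### 3.2 From routing to band width

The switching lemma limits the correlation of one gate with any low-order interaction.

**Lemma 1 (Gate correlation).** Let $h=\sum_{k\le K}c_kr_k$, where $|c_k|\le1$ and $r$ is the softmax of arbitrary additive logits of independent features. For every off-diagonal tensor $T$ of order $1\le j\le d$,

$$
\big|\mathbb E\,h\,T[\psi]\big|\le\Gamma\,\|T\|_{\rm op}.
$$

*Proof sketch.* Softmax is an average of hard routing rules. Conditioning each feature on a pair of possible values makes every additive logit affine on a Boolean cube. After a random restriction, the query tree can be refined so that its leaves are product sets. On a product set, the mean of a multilinear form is controlled by its spectral norm. Details are in Appendix B. ∎

**Theorem 2 (Lower bound).** On independent features, every densely routed NAE with $K$ experts per feature and total band width $W$ satisfies

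$$
\|\hat y\|_*\le\Gamma\,W.
$$

*Proof.* Let $T$ be symmetric and off-diagonal, of order $2\le j\le d$, with $\|T\|_{\rm op}\le1$. Condition on $x_i$ and write $\psi=\psi_i+\psi_{-i}$. Then

$$
T[\psi]=T[\psi_{-i}]+j\,T(\psi_i,\psi_{-i},\dots,\psi_{-i}).
$$

The two terms are off-diagonal forms in the other features, of spectral norms at most $1$ and $jB$. Both have conditional mean zero. Under the same conditioning, $o_i$ is a constant plus $W_i(x_i)\sum_kc_kr_{ik}$ with $c_k\in[0,1]$. Lemma 1, with a dummy in place of feature $i$, gives

$$
\big|\mathbb E[o_iT[\psi]\mid x_i]\big|\le(1+jB)\,\Gamma\,W_i(x_i).
$$

Summing over $i$ and using (1), we get $|\langle T_j(\hat y),T\rangle|\le(1+jB)\Gamma W$.

Now let $T$ be any tensor of order $j$, and let $\Pi T$ be its off-diagonal part. Color the features independently and uniformly with $j$ colors, and let $P_a$ project onto the features of color $a$. Then

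$$
\Pi T=j^j\,\mathbb E\,(P_1\otimes\dots\otimes P_j)T,
$$

so $\|\Pi T\|_{\rm op}\le j^j\|T\|_{\rm op}$. Symmetrizing does not increase this norm, and neither operation changes the pairing with $T_j(\hat y)$. Duality gives $\|T_j(\hat y)\|_*\le j^j(1+jB)\Gamma W$. Sum over $j$ and enlarge $C$. ∎

### 3.3 Attaining the bound

**Theorem 3 (Construction).** Fix $\varepsilon>0$ and let $n$ be sufficiently large in terms of $d,B,\varepsilon$. For every $g\in\mathrm{GA}^d\mathrm M$ with $\|g\|_2\le2$, some NAE with $n^{d+1}$ experts per feature satisfies

$$
\|\hat y-g\|_2\le\varepsilon,\qquad W\le e^{C\sqrt{\log n}}\,\|g\|_*.
$$

*Proof sketch.* Decompose the interactions into products of linear forms in $\psi$. Approximate each form by a short combination of exponentials with small exponents. One gate then evaluates the whole sum, because its denominator is almost constant. Details are in Appendix B. ∎

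Let $W_{K,\varepsilon}(f)$ be the infimum of the total band width over NAEs with $K$ experts per feature and $\|\hat y-f\|_2\le\varepsilon$. Define

$$
\nu_\varepsilon(f)=\min\{\|g\|_*:\ g\in\mathrm{GA}^d\mathrm M,\ \|g-f\|_2\le\varepsilon\}.
$$

**Theorem 4 (Width law).** Fix $0<\varepsilon'<\varepsilon<1$. For all sufficiently large $n$, every $K\ge n^{d+1}$, and every $f\in\mathrm{GA}^d\mathrm M$ on independent features with $\|f\|_2\le1$,

$$
\Gamma^{-1}\,\nu_\varepsilon(f)\ \le\ W_{K,\varepsilon}(f)\ \le\ e^{C\sqrt{\log n}}\,\nu_{\varepsilon'}(f).
$$

The lower bound holds for every $K$. Both losses are $n^{o(1)}$ when $\log K=o(\log^2n/\log\log n)$.

*Proof.* Projecting an NAE onto $\mathrm{GA}^d\mathrm M$ does not increase its distance to $f$, so Theorem 2 gives the lower bound. For the upper bound, apply Theorem 3 with error $\varepsilon-\varepsilon'$ to a minimizer in the definition of $\nu_{\varepsilon'}(f)$. ∎

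## 4 CONSEQUENCES FOR INTERPRETABILITY

### 4.1 The Price of a Small Model

**Corollary 1.** Let $x$ be uniform on $\{\pm1\}^n$ and fix $\varepsilon\in(0,1)$. Choose independent uniform signs $s_I$ and set

$$
f=\binom nd^{-1/2}\sum_{|I|=d}s_I\prod_{i\in I}x_i.
$$

With probability at least $1-e^{-n}$ over the signs, the following hold as $n\to\infty$.

1. If $\log K=o(\log^2n/\log\log n)$, then $W_{K,\varepsilon}(f)\ge n^{(d-1)/2-o(1)}$.
2. If $K\ge n^{d+1}$, then $W_{K,\varepsilon}(f)\le n^{(d-1)/2+o(1)}$.
3. If $K=2^n$, then $W_{K,\varepsilon}(f)\le4\cdot3^d/\varepsilon$.

Parts 2 and 3 hold for every polynomial of degree at most $d$ with $\|f\|_2\le1$.

*Proof.* Let $T=T_d(f)$. For fixed unit vectors, $\binom nd^{1/2}T(v_1,\dots,v_d)$ is a sum of the signs $s_I$ with squared coefficients summing to at most one. The sphere has a $1/(2d)$-net of size at most $(5d)^n$, and maximizing over such nets loses at most a factor two. Hoeffding's inequality and a union bound give $\|T\|_{\rm op}=O(n^{-(d-1)/2})$ with the stated probability. If $\|g-f\|_2\le\varepsilon$, then

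$$
1-\varepsilon\le\mathbb E fg\le d!\,\|T\|_{\rm op}\|g\|_*.
$$

Theorem 4 now gives part 1. Part 2 follows from (2) and Theorem 3.

For part 3, clip $f$ to $[-b,b]$ with $b=2\cdot3^d/\varepsilon$. Bonami's inequality $\mathbb Ef^4\le9^d$ (O'Donnell, 2014) bounds the $L^2$ error by $\varepsilon/2$. Give one feature an expert for each vertex $z$, with logit $\beta z\cdot x$ and constant output equal to the clipped value at $z$. Take $\beta$ large. ∎

For $d\ge4$, the average band of an accurate polynomial-size model is therefore polynomially wider than the standard deviation of the entire target. For $d=2$, part 1 also holds for the explicit target $(n/2)^{-1/2}\sum_ix_{2i-1}x_{2i}$ with $n$ even, whose tensor has spectral norm $(2n)^{-1/2}$.

### 4.2 What Narrow Bands Can Express

**Corollary 2.** Under the assumptions of Theorem 2, the projection of $\hat y$ onto $\mathrm{GA}^d\mathrm M$ is within $\varepsilon$ in $L^2$ of a GAM plus a polynomial of degree at most $d$ in $O(1+\Gamma^2W^2/\varepsilon^2)$ additive functions.

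*Proof.* We use Maurey's sampling argument. Draw $R$ terms from a nuclear decomposition of each $T_j(\hat y)$. Their rescaled average has expected squared Frobenius error at most $\|T_j(\hat y)\|_*^2/R$. Take symmetric off-diagonal parts. By (1) and Theorem 2, $R=1+\lceil d!\,\Gamma^2W^2/\varepsilon^2\rceil$ suffices.

Each resulting term is a sum of products $\prod_{a\le j}b_{a,i_a}(x_{i_a})$ over distinct indices. By inclusion–exclusion over coincidences of indices, it is a polynomial of degree at most $j$ in the additive functions $\sum_i\prod_{a\in A}b_{a,i}(x_i)$, where $\emptyset\ne A\subseteq[j]$. ∎

## 5 RELATED WORK

### 5.1 Additive Models

Lou et al. (2013) add pairwise terms to GAMs, and Agarwal et al. (2021) parametrize the shape functions by neural networks. The NAE architecture, its bands and its penalty are due to Xiong et al. (2026). Their analysis treats approximation without a width constraint and the additive limit of a large penalty. Theorem 4 describes the trade-off between these two extremes.

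### 5.2 Mixture of Experts

Boix-Adsera and Rigollet (2025) study how the number of active experts affects expressivity. He et al. (2026) give an example separating linear from quadratic softmax gates. A hard gate with Boolean labels is a max-plus threshold function, closely related to a nearest-neighbor rule. Hansen and Podolskii (2015) and DiCicco et al. (2025) prove lower bounds for exact representation by one such rule. A sum of $n$ gates calls for a correlation bound such as Lemma 1.

The closest precursor of that lemma known to us is due to De, Nadimpalli and Servedio (2023). They show that an intersection of $K$ halfspaces in Gaussian space has total convex influence $O(\log K)$, which bounds the trace of its degree-two Hermite coefficients. Their dependence on $K$ is better than ours. Their result concerns order two and a single convex set. Kane (2014) bounds the average sensitivity of such intersections on the cube, but the parity example rules out a comparable bound for gates.

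### 5.3 Random Restrictions and Sampling

Switching lemmas go back to work on small-depth circuits, notably Håstad (1986). Tal (2017) uses them to bound low-order Fourier coefficients.

Our proof borrows four further ingredients. Sampling and reweighting follow Clarkson's (1995) approach to linear programming. The cleaning step is modeled on the density-restoring partitions of Göös, Pitassi and Watson (2017). Lemma 2 is a form of the global hypercontractive inequality of Keevash et al. (2024), sharpened by Keller, Lifshitz and Marcus (2023); we include a short proof. We use the low-weight approximation theorem of De et al. (2014) as a black box.

## 6 CONCLUSION

For independent features, dense routing and fixed-order targets in bounded bases, the tensor nuclear norm determines the band width of polynomial-size NAEs in the sense of Theorem 4. Better encoders and sharper gates can save at most a factor $n^{o(1)}$ over the construction given here. The lower bound remains informative up to $K=\exp(c\log^2n/\log\log n)$ for a small constant $c$. We do not determine the trade-off for general larger $K$, for dependent features, or for sparse routing.

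## References

Agarwal, R., Melnick, L., Frosst, N., Zhang, X., Lengerich, B., Caruana, R., and Hinton, G. (2021). Neural additive models: Interpretable machine learning with neural nets. *NeurIPS*.

Boix-Adsera, E. and Rigollet, P. (2025). The power of fine-grained experts: Granularity boosts expressivity in mixture of experts. arXiv:2505.06839.

Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2).

De, A., Diakonikolas, I., Feldman, V., and Servedio, R. (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*, 61(2). arXiv:1206.0985.

De, A., Nadimpalli, S., and Servedio, R. (2023). Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.

DiCicco, M., Podolskii, V., and Reichman, D. (2025). Nearest neighbor complexity and Boolean circuits. *ITCS*.

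Friedland, S. and Lim, L.-H. (2018). Nuclear norm of higher-order tensors. *Math. Comp.*, 87.

Göös, M., Pitassi, T., and Watson, T. (2017). Query-to-communication lifting for BPP. *FOCS*.

Hajnal, P., Liu, Z., and Turán, G. (2022). Nearest neighbor representations of Boolean functions. *Information and Computation*, 285.

Hansen, K. and Podolskii, V. (2015). Polynomial threshold functions and Boolean threshold circuits. *Information and Computation*, 240.

Håstad, J. (1986). Almost optimal lower bounds for small depth circuits. *STOC*.

He, S., Yang, B., Hu, J., Gao, Z., and Yang, Y. (2026). Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.

Kane, D. (2014). The average sensitivity of an intersection of half spaces. *STOC*.

Keevash, P., Lifshitz, N., Long, E., and Minzer, D. (2024). Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.*, 37.

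Keller, N., Lifshitz, N., and Marcus, O. (2023). Sharp hypercontractivity for global functions. arXiv:2307.01356.

Lou, Y., Caruana, R., Gehrke, J., and Hooker, G. (2013). Accurate intelligible models with pairwise interactions. *KDD*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Tal, A. (2017). Tight bounds on the Fourier spectrum of AC⁰. *CCC*.

Xiong, G., Sinha, S., and Zhang, A. (2026). Neural additive experts: Context-gated experts for controllable model additivity. *AISTATS*. arXiv:2602.10585.

---

# Supplementary Materials

## A PROOFS FOR SECTION 3.1

With $m\ge4$ as in Theorem 1, set

$$
\kappa=\big\lceil2\sqrt{m\log_2m}\,\big\rceil,\qquad \tau=\frac1{4\kappa},\qquad u=32m(\kappa+4),\qquad p=\frac{\tau^2}{u},
$$

$$
\gamma=2^{-2\kappa-9},\qquad M=2^{3\kappa+13},\qquad t=\lceil4m/\kappa\rceil.
$$

Then $\kappa\ge4$, $t\le m$, and $\log(1/p^t)=O(\sqrt{m\log m})$.

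### A.1 Families of sets have small cores

Identify a $p$-random subset of a finite set $U$ with its indicator $\xi\in\{0,1\}^U$. Put $\sigma^2=p(1-p)$, and let $\chi_R=\prod_{i\in R}(\xi_i-p)/\sigma$ be the usual orthonormal basis. Define $\mathsf N\chi_R=\tau^{|R|}\chi_R$. Let $\partial_ih=h|_{\xi_i=1}-h|_{\xi_i=0}$ and $\partial_R=\prod_{i\in R}\partial_i$.

**Lemma 2.** Let $s=2\kappa$. Every function $h$ from $\{0,1\}^U$ to a Euclidean space satisfies

$$
\|\mathsf Nh\|_s^s\le\sum_{R\subseteq U}\sigma^{2|R|}\|\partial_Rh\|_2^s.
$$

*Proof.* Let $a,b$ be vectors. For $|z|\le\tau=1/(2s)$, the second derivative of $|a+zb|^s$ is at most

$$
s^2(|a|+\tau|b|)^{s-2}|b|^2\le2s^2\big(|a|^{s-2}+|b|^{s-2}\big)|b|^2.
$$

Taylor's formula therefore gives

$$
\mathbb E|a+\tau(\xi_i-p)b|^s\le|a|^s+\frac{\sigma^2}4\big(|a|^{s-2}|b|^2+|b|^s\big)\le\big(|a|^2+\sigma^2|b|^2\big)^{s/2}+\sigma^2|b|^s.
$$

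Now induct on $|U|$; the empty case is an equality. Write $h=a+(\xi_i-p)b$, where $a$ and $b=\partial_ih$ depend on the other coordinates. The preceding bound gives

$$
\|\mathsf Nh\|_s^s\le\|\mathsf N(a,\sigma b)\|_s^s+\sigma^2\|\mathsf Nb\|_s^s.
$$

Apply the induction hypothesis to both terms. For $i\notin R$, we have $\|\partial_R(a,\sigma b)\|_2=\|\partial_Rh\|_2$ and $\partial_Rb=\partial_{R\cup\{i\}}h$. This gives the claim. ∎

**Lemma 3 (Core lemma).** Let $f:2^U\to\{0,1\}$ have mean at least $2^{-\kappa}$ on a $p$-random set. Then there are $I\subseteq J\subseteq U$ with $|J|\le\kappa$ and the following property. For $Y\subseteq U\setminus J$, let $F(Y)=\mathbb Ef(I\cup P)$, where $P$ is a $\tau^2$-random subset of $Y$. If $Y$ is $1/u$-random, then

$$
\Pr\big[F(Y)\ge2^{-\kappa-2}\big]\ge1/16.
$$

*Proof.* Among all restrictions $g(P)=f(I\cup P)$, with $I\subseteq J$ and $P\subseteq U\setminus J$, choose one maximizing $2^{-|J|}\|\mathsf Ng\|_2$. Put $h=\mathsf Ng$, $\alpha=\|h\|_2$ and $\beta=\mathbb Eg$. Comparison with $J=\emptyset$ gives $2^{-|J|}\alpha\ge2^{-\kappa}$. Since $\alpha\le1$, we obtain $|J|\le\kappa$ and $\alpha\ge2^{-\kappa}$.

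The function $\partial_Rg$ is a signed sum of $2^{|R|}$ further restrictions. By maximality, each has norm at most $2^{|R|}\alpha$ after applying $\mathsf N$. Since $\partial_Rh=\tau^{|R|}\mathsf N\partial_Rg$, it follows that

$$
\|\partial_Rh\|_2\le(4\tau)^{|R|}\alpha\le\alpha.
$$

Parseval's identity also gives

$$
\sum_R\sigma^{2|R|}\|\partial_Rh\|_2^2=\sum_R(2\tau^2)^{|R|}\hat g(R)^2\le\beta.
$$

Thus $\|\mathsf Nh\|_s^s\le\alpha^{s-2}\beta$ by Lemma 2. By Hölder's inequality,

$$
\alpha^2=\langle g,\mathsf Nh\rangle\le\beta^{1-1/s}\,\alpha^{1-2/s}\beta^{1/s}.
$$

Hence $\beta\ge\alpha^{1+1/\kappa}\ge\alpha/2$.

Since $P$ is marginally $p$-random, $\mathbb EF=\beta$. The variables $\mathbb E[\chi_{\{i\}}(P)\mid Y]$ are independent and centered, with variance $\tau^2(1-1/u)/(1-p)\le\tau^2$. Therefore $\mathbb EF^2\le\alpha^2\le4\beta^2$. The Paley–Zygmund inequality gives $\Pr[F\ge\beta/2]\ge1/16$, and $\beta/2\ge2^{-\kappa-2}$. ∎

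### A.2 Linear forms are typical after cleaning

A *slice* is a nonempty set $\Omega=\{y\in\{\pm1\}^U:\Phi y=b\}$, with any number of linear equations. For $x\in\Omega$ and $S\subseteq U$, revealing $x$ outside $S$ leaves the fiber

$$
\Omega_S(x)=\{y\in\{\pm1\}^S:\Phi_Sy=\Phi_Sx_S\}.
$$

We *clean* this fiber as follows. Suppose that some nonempty set $I$ of at most $\kappa$ hidden coordinates has a pattern with frequency below $2^{-|I|-1}$ among the points still consistent with the observations. Reveal $x_I$ for the first such $I$ in a fixed order. Repeat until no such set remains.

This deterministic procedure partitions the fiber into cells. Let $C_S(x)$ be the cell containing $x_S$. Revealed coordinates are constant on a cell, so:

$$
\text{every pattern on at most $\kappa$ coordinates that occurs in a cell has frequency at least }2^{-\kappa-1}\text{ there.} \tag{3}
$$

For $a\in\mathbb R^U$, call $(S,x)$ *atypical for $a$* if

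$$
\big|\{y\in C_S(x):a_S\cdot y\ge a_S\cdot x_S\}\big|<\gamma\,|C_S(x)|.
$$

For fixed $\Phi$ and $a$, this depends only on $(S,x_S)$. Less than a $\gamma$ fraction of each cell is atypical, as one sees by considering the atypical point with the least value of $a_S\cdot y$.

Call $x$ *exceptional for $a$* if $(S,x)$ is atypical with probability at least $2^{-\kappa}$ over a $p$-random $S\subseteq U$.

**Lemma 4.** For every slice with $|U|\le n$ and every $a$, at most a $2^{-4m}$ fraction of the slice is exceptional for $a$.

*Proof.* Let $f_x(S)$ indicate that $(S,x)$ is atypical, and let $x$ be uniform on $\Omega$.

First fix disjoint sets $I,P_1,\dots,P_u$ with $|I|\le\kappa$. Condition on all coordinates outside $\bigcup_iP_i$ and on all the vectors $\Phi_{P_i}x_{P_i}$. The blocks $x_{P_i}$ are then independent, and so are the indicators $f_x(I\cup P_i)$. Each $x_{I\cup P_i}$ is uniform on the points of a fixed fiber that have a fixed pattern on $I$. By (3), it is atypical with probability at most $2^{\kappa+1}\gamma$. Consequently,

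$$
\mathbb E_x\prod_{i=1}^u\big(1+2^{\kappa+2}f_x(I\cup P_i)\big)\le(1+2^{-6})^u\le2^{u/32}. \tag{4}
$$

Now fix $I\subseteq J$ with $|J|\le\kappa$. Assign each element of $U\setminus J$ independently and uniformly to one of $Y_1,\dots,Y_u$. Independently for each $i$, let $P_i$ be a $\tau^2$-random subset of $Y_i$. Define $G_{I,J}(x)$ as the expectation of the product in (4) over these choices. Then $\mathbb E_xG_{I,J}\le2^{u/32}$.

If $x$ is exceptional, apply Lemma 3 to $f_x$. Each $Y_i$ is marginally $1/u$-random, so for the resulting $I,J,F$, Jensen's inequality gives

$$
G_{I,J}(x)=\mathbb E\prod_i\big(1+2^{\kappa+2}F(Y_i)\big)\ge\exp\Big(u\,\mathbb E\ln\big(1+2^{\kappa+2}F(Y_1)\big)\Big)\ge2^{u/16}.
$$

There are at most $(2n+1)^\kappa\le2^{m\kappa}$ pairs $(I,J)$. By Markov's inequality and a union bound, the exceptional fraction is at most $2^{m\kappa-u/32}=2^{-4m}$. ∎

The bound does not depend on the number of equations defining the slice. This lets the restriction rate $p$ stay far above $1/M$.

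### A.3 Sampling a champion

In a tournament $\succ$, the *champion* of a list is a member that beats every other distinct member, if such a member exists.

**Lemma 5.** Let $l_0,\dots,l_M$ be independent and identically distributed vertices of a tournament. The probability that $l_1,\dots,l_M$ has a champion $c$ with $l_0\succ c$ is at most $3/(M+1)$.

*Proof.* Call index $i$ special if the other draws have a champion $c$ and $l_i\succ c$. Then $l_i$ occurs only once, and it is the only drawn vertex that beats $c$. Thus $c$ determines $i$. At most three drawn vertices are beaten at most once, because any four vertices span six arcs. So at most three indices are special, and exchangeability finishes the proof. ∎

### A.4 Proof of Theorem 1

**(1) Integer comparisons.** We use Theorem 2 of De et al. (2014). It states that, for $0<\delta<1/2$, every halfspace on $\{\pm1\}^n$ agrees on all but a $\delta$ fraction of the cube with a halfspace whose weights are integers satisfying

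$$
\sum_ia_i^2\le n\,(1/\delta)^{O(\log^2(1/\delta))}.
$$

Apply it with $\delta=2^{-3m}$ to each comparison $\varphi_k\ge\varphi_l$, where $k<l$. Declare $k\succ_xl$ when the approximating halfspace holds, and $l\succ_xk$ otherwise. This defines a tournament at every $x$. Each event $l\succ_xc$ has the form $a_{lc}\cdot x\ge\theta_{lc}$, where $a_{lc}$ has range at most $V=2^{O(m^3)}$. Except with probability $2^{-m}$, the tournament is the true order of the scores, with $Z(x)$ at the top.

**(2) The procedure.** Start with all coordinates hidden and all expert weights $w_l=1$. In each round $j=1,\dots,t$, do the following.

1. Sample $M$ experts independently with probabilities proportional to $w_l$. Query the exact values of all their pairwise comparison forms. Let $c_j$ be their champion, if it exists.
2. Draw a fresh $p$-random set $S^{(j)}\subseteq[n]$, and reveal all hidden coordinates outside it.
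3. Clean the resulting fiber.
4. Let $q_l$ be the conditional probability of $l\succ_xc_j$ given the history so far. Use $q_l=0$ if $l=c_j$ or there is no champion. Replace $w_l$ by $w_l(q_l+1/M)$.

Finally, compare the champions and output their champion. Output $1$ if there is none.

Every observation is a coordinate or the exact value of a linear form. Hence, given the history at any time, the hidden coordinates are uniform on a slice.

**(3) The total weight falls.** Given the history before a round, its sample is independent of $x$. By the tower property and Lemma 5,

$$
\mathbb E\Big[\sum_lw_lq_l\ \Big|\ \text{history before the round}\Big]\le\frac3M\sum_lw_l.
$$

The final total weight therefore has mean at most $K(4/M)^t$. By Markov's inequality, it is at least $(\gamma/M)^{t/2}$ with probability at most

$$
K\Big(\frac{16}{M\gamma}\Big)^{t/2}=K\,2^{-\kappa t/2}\le2^{-m}. \tag{5}
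$$

**(4) A missed winner keeps its weight.** After step 1 of round $j$, apply Lemma 4 to the current slice and to each form $a_{lc_j}$, restricted to the hidden coordinates. The probability that $x$ is exceptional for some $l$ in some round is at most $tK2^{-4m}\le2^{-m}$.

Call round $j$ *bad* if it has a champion $c_j\ne Z(x)$, the point $x$ is not exceptional for $a_{Z(x)c_j}$, and step 2 produces an atypical pair for that form. Given $x$ and all randomness preceding step 2, this has probability at most $2^{-\kappa}$. So at least $t/2$ rounds are bad with probability at most

$$
2^t\,2^{-\kappa t/2}\le2^{-\kappa t/4}\le2^{-m}.
$$

Suppose that neither of these two events occurs, that the tournament is the true order, and that the output is wrong. Then $Z=Z(x)$ is never a champion, so $Z\succ_xc_j$ in every round. In a round that is not bad, at least a $\gamma$ fraction of the cleaned cell has $a_{Zc_j}$-value at least that of $x$. Hence $q_Z\ge\gamma$ in more than half of the rounds. Since $\gamma\ge1/M$, the final weight of $Z$ is at least $(\gamma/M)^{t/2}$, and the event in (5) occurs.

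The procedure thus errs with probability at most $4\cdot2^{-m}$.

**(5) The number of queries.** There are at most $D_0=tM^2+t^2$ comparison queries. To count cleaning steps, let $\pi=|\Omega|/2^{|U|}\le1$ be the density of the current slice in the cube of hidden coordinates.

A query whose answer has distribution $P$ multiplies $\pi^{-1/2}$ in conditional expectation by $\sum_v\sqrt{P(v)}\le\sqrt V$. Revealing a set $I$ whose pattern has distribution $P$ multiplies it in conditional expectation by

$$
\sum_z\sqrt{P(z)2^{-|I|}}=1-\frac12\sum_z\big(\sqrt{P(z)}-2^{-|I|/2}\big)^2\le1.
$$

In a cleaning step, some $P(z)$ is below $2^{-|I|-1}$. The last factor is then at most $\rho=1-2^{-\kappa}/24$.

After $N_0$ comparison queries and $N_1$ cleaning steps, the quantity $\pi^{-1/2}V^{-N_0/2}\rho^{-N_1}$ is therefore a supermartingale starting at $1$. Put

$$
D_1=\big\lceil24\cdot2^\kappa(D_0\ln V+m)\big\rceil.
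$$

Since $\pi\le1$, the probability of reaching $D_1$ cleaning steps is at most $V^{D_0/2}\rho^{D_1}\le2^{-m}$. Stop and output $1$ if this happens. The total error is at most $5\cdot2^{-m}\le\varepsilon$.

**(6) The trees.** Let $S=\bigcap_jS^{(j)}$, which is $p_*$-random for $p_*=p^t$. Every coordinate revealed in step 2 lies outside $S$. Given $x_{S^c}$ and the random choices, the procedure can thus be simulated by a query tree on $x_S$ of depth

$$
D_0+\kappa D_1=2^{O(\kappa)}.
$$

The simulation consults $x_{S^c}$ only to answer the procedure's requests, so the probabilities $q_l$ are unchanged. For each $(S,x_{S^c})$, fix the remaining random choices so that the conditional error is at most its average. ∎

## B PROOFS FOR SECTIONS 3.2 AND 3.3

### B.1 Proof of Lemma 1

**(1) Hard routing.** Add independent standard Gumbel variables to the logits. Index $k$ is then the maximizer with probability $r_k(x)$. By conditioning on these variables, it suffices to treat $h=c_{Z(x)}$, where $Z$ is the least maximizer of $K$ additive scores.

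**(2) Reduction to the cube.** Draw independent copies $x^+,x^-$ of the features and independent uniform signs $e_1,\dots,e_n$. Set $x_i=x_i^{e_i}$ and $x_i'=x_i^{-e_i}$. Then $x$ and $x'$ are independent copies. Since $T$ is off-diagonal and $\psi$ is centered,

$$
\mathbb E\,h(x)\,T[\psi(x)]=\mathbb E\,h(x)\,T[\psi(x)-\psi(x')].
$$

Condition on $x^+$ and $x^-$. Every score is now affine in $e$. Also $\psi_i(x_i)-\psi_i(x_i')=e_i\Delta_i$ for fixed vectors with $|\Delta_i|\le2B$. The form on the right is therefore an off-diagonal form in $e$, of spectral norm at most $(2B)^j\|T\|_{\rm op}$. It remains to treat uniform $x\in\{\pm1\}^n$, affine scores, and $\|T\|_{\rm op}\le1$.

**(3) Restriction.** Apply Theorem 1 with $\varepsilon=n^{-d}/2$, and let $V$ be the range of its queries. Color the elements of $S$ independently and uniformly with $j$ colors, giving sets $S_1,\dots,S_j$. Extend each $x_{S_a}$ by zeros. Off-diagonality gives

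$$
T[x]=(j/p_*)^j\,\mathbb E_{S_1,\dots,S_j}T(x_{S_1},\dots,x_{S_j}).
$$

Each form inside the expectation is bounded by $n^{j/2}$. Replacing $Z$ by the output of the tree changes the average correlation with it by at most $2\varepsilon n^{j/2}\le1$.

**(4) Product leaves.** Fix $S$, its coloring, and $x_{S^c}$. Refine each query by asking for its $j$ partial sums on the color classes. The refined tree has at most $N=V^{j\Lambda}$ leaves. Each leaf is a product set $R_1\times\dots\times R_j$ on which the output is constant.

If a subset $R$ of a cube has measure $\alpha$ and barycenter $\mu$, Jensen's inequality gives

$$
e^{|\mu|^2}\le\mathbb E[e^{\mu\cdot x}\mid R]\le e^{|\mu|^2/2}/\alpha.
$$

Thus $|\mu|^2\le2\ln(1/\alpha)$. On a leaf of measure $\alpha$, the conditional mean of the form is $T(\mu_1,\dots,\mu_j)$, where $\mu_a$ is the barycenter of $R_a$. Each $R_a$ has measure at least $\alpha$, so this mean has absolute value at most $(2\ln(1/\alpha))^{j/2}$.

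Leaves of measure below $1/(Nn^d)$ contribute at most $1$ in total. Therefore

$$
|\mathbb E\,h\,T[x]|\le(j/p_*)^j\Big(2+\big(2\ln(Nn^d)\big)^{j/2}\Big).
$$

Since $m=O(d\log(nK))$, the right side is at most $\Gamma$ for a suitable $C$. ∎

### B.2 Proof of Theorem 3

Represent the additive part of $g$ exactly, by adding its $i$-th shape function to every expert of feature $i$. This costs no width. Let $g_0$ be the interaction part and put $\nu=\|g\|_*$. We may assume $\nu>0$. Orthogonality gives $\|g_0\|_2\le2$, and (2) gives $\nu=O(n^{(d-1)/2})$. All estimates below are uniform in $g$.

**(1) Decomposition.** By Carathéodory's theorem,

$$
g_0=\sum_\theta\lambda_\theta\prod_{a=1}^{j_\theta}\ell_{\theta a},\qquad \lambda_\theta\ge0,\qquad \sum_\theta\lambda_\theta=\nu.
$$

There are $O(n^d)$ terms, $2\le j_\theta\le d$, and each $\ell_{\theta a}$ equals $\langle v,\psi\rangle$ for a unit vector $v$. Let $\mathcal E$ be the event that $|\ell_{\theta a}|\le\ln n$ for all $\theta,a$. Hoeffding's inequality gives

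$$
\Pr[\mathcal E^c]\le O(n^d)\,e^{-\ln^2n/(2B^2)}=n^{-\omega(1)}.
$$

**(2) Exponentials.** Put $\eta=e^{-\sqrt{\ln n}}$ and $J=\lceil4d\sqrt{\ln n}\,\rceil$. Truncating the series for the logarithm, define

$$
R(z)=\frac1\eta\sum_{b=1}^J\frac{(-1)^{b-1}}b\,(e^{\eta z}-1)^b.
$$

For large $n$ and $|z|\le\ln n$, we have $|e^{\eta z}-1|\le\sqrt\eta\le1/2$. Hence

$$
|R(z)-z|\le2\eta^{(J-1)/2}\le n^{-d}.
$$

Let $\tilde g=\sum_\theta\lambda_\theta\prod_aR(\ell_{\theta a})$. On $\mathcal E$,

$$
|\tilde g-g_0|\le\nu\,d\,n^{-d}(1+\ln n)^{d-1}=o(1).
$$

Expanding the products gives $\tilde g=\sum_kc_ke^{\zeta_k(x)}$, with $O(n^d(J+1)^d)\le n^{d+1}$ nonzero terms. Each $\zeta_k$ is additive, and $|\zeta_k|\le dJ\eta\ln n=o(1)$ on $\mathcal E$. The coefficient mass satisfies

$$
A:=\sum_k|c_k|\le\nu\,(2^{J+1}/\eta)^d\le\nu\,e^{C\sqrt{\log n}}.
$$

**(3) One gate.** Give feature $1$ the logits $\zeta_k+\ln|c_k|$ and the constant expert outputs $A\operatorname{sign}(c_k)$. Its band has width at most $2A$. Its output is

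$$
\frac{\tilde g}{Q},\qquad Q=\frac1A\sum_k|c_k|e^{\zeta_k}.
$$

On $\mathcal E$ we have $Q=1+o(1)$, so the pointwise error is at most $o(1)(1+|g_0|)$. Off $\mathcal E$, both this output and $g_0$ are bounded by a polynomial in $n$, while $\Pr[\mathcal E^c]=n^{-\omega(1)}$. The $L^2$ error therefore tends to zero, which proves the theorem. ∎
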